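# The Gap of Continuous Cubic Formulations for Combined Clique Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Stozhkov, Buchanan, Butenko, and Boginski expressed the $s$-defective clique number and the $s$-plex number of a graph through continuous cubic programs, in which missing edges are added fractionally subject to linear constraints. We ask how accurate such a program remains when several constraints are imposed at once. Its *gap* is the ratio of the cluster size it predicts to the true optimum. We show that the gap is still 1 when the two original models are imposed together. Our main result concerns systems in which each missing edge occurs in at most $k$ constraints, each either a matroid constraint or a knapsack constraint with its knapsack cover inequalities. For these systems the worst-case gap is $(\frac12+o(1))\ln k/\ln\ln k$ as $k\to\infty$, although rounding the edge variables alone can lose a factor of order $\ln k$. For arbitrary hereditary constraints, each relaxed to its convex hull, the worst-case gap lies between $(k+1)^2/(4k)$ and $k$. The main result comes with a randomized rounding procedure and yields an asymptotically sharp Turán-type bound.

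**Keywords** Clique relaxations, Motzkin-Straus formulation, cubic optimization, integrality gap, matroids, knapsack cover inequalities, Turán's theorem.

## 1 Introduction

Throughout, $G=(V,E)$ is a simple graph on $n\ge1$ vertices, with adjacency matrix $A_G$, clique number $\omega(G)$, and complement $\bar G=(V,\bar E)$. The members of $\bar E$ are the *missing edges*, and $\bar E(S)$ consists of those with both ends in $S\subseteq V$. We write $\Delta^n$ for the standard simplex.

Motzkin and Straus [12] proved in 1965 that

$$\max_{x\in\Delta^n}x^TA_Gx=1-\frac1{\omega(G)},\tag{1}$$

and deduced Turán's theorem [16] from this identity.

Stozhkov, Buchanan, Butenko, and Boginski [15] extended (1) to two clique relaxations. They attach a *fake edge variable* $y_e\in[0,1]$ to each missing edge and maximize

$$f_G(x,y)=x^TA_Gx+2\sum_{\{i,j\}\in\bar E}y_{ij}x_ix_j.\tag{2}$$

If the sum of all fake edge variables is limited to $s$, then $1/(1-\max f_G)$ is the $s$-defective clique number. If their sum at each vertex is limited to $s-1$, it is the $s$-plex number. The second result is surprising, because the polytope of the $y$ variables has fractional extreme points, and its proof depends on their half-integral structure. Regularized versions of the two programs were later developed in [2] and [1].

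A cluster is often required to meet several conditions simultaneously [13]. The construction of [15] makes this easy to model, since one simply lists all the constraints on $y$. This paper studies what the resulting continuous program computes.

A *constraint* is a pair $(F,\mathcal I)$, where $F\subseteq\bar E$ is its *scope* and $\mathcal I$ is a nonempty family of *allowed* subsets of $F$, closed under taking subsets. We consider three types, each with its own linear relaxation.

- For a *matroid constraint*, $\mathcal I$ is the family of independent sets of a matroid. It is relaxed to the rank inequalities, which describe the convex hull of the allowed sets [7]:
$$\sum_{e\in B}y_e\le\operatorname{rk}(B)\qquad(B\subseteq F).\tag{3}$$
- For a *knapsack constraint*, $\mathcal I=\{A\subseteq F\mid\sum_{e\in A}c_e\le\beta\}$ with $c\ge0$ and $\beta\ge0$. It is relaxed to the knapsack cover inequalities [4]:
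$$\sum_{e\in B}\min\{c_e,\eta_B\}(1-y_e)\ge\eta_B\qquad\Big(B\subseteq F,\ \ \eta_B:=\sum_{e\in B}c_e-\beta>0\Big).\tag{4}$$
- For a *general constraint*, $\mathcal I$ is arbitrary. The restriction of $y$ to $F$ must lie in the convex hull of the indicator vectors of the allowed sets.

A cardinality constraint $|A|\le\beta$ with integer $\beta$ belongs to all three types, and its three relaxations coincide. For other knapsack constraints, the defining inequality alone is too weak: $y_e\le0.999$ forbids $e$ but barely affects (2).

A *system* $\mathcal C$ is a finite list of constraints. Its *frequency* is the largest number of scopes that contain a common missing edge. A set $S\subseteq V$ is a *cluster* if $\bar E(S)\cap F\in\mathcal I$ for every $(F,\mathcal I)\in\mathcal C$, and $\omega_{\mathcal C}(G)$ is the largest size of a cluster. Let $P_{\mathcal C}$ be the set of $y\in[0,1]^{\bar E}$ satisfying the relaxations of all the constraints, and define $\omega^*_{\mathcal C}(G)$ by

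$$1-\frac1{\omega^*_{\mathcal C}(G)}=\max_{(x,y)\in\Delta^n\times P_{\mathcal C}}f_G(x,y).\tag{5}$$

Taking $x$ uniform on a largest cluster $S$ and $y$ the indicator vector of $\bar E(S)$ shows that $\omega^*_{\mathcal C}(G)\ge\omega_{\mathcal C}(G)$. We call $\omega^*_{\mathcal C}(G)/\omega_{\mathcal C}(G)$ the *gap*. The two systems in [15] have frequency 1 and 2, and both have gap 1.

We first prove that their union, which has frequency 3, also has gap 1 (Theorem 1). Other systems of frequency 3 do not. Let $\gamma(k)$ be the supremum of the gap over all graphs and all systems of matroid and knapsack constraints with frequency at most $k$. Define $\Gamma(k)$ in the same way for general constraints. Theorems 2 and 3 show that

$$\gamma(k)=\Big(\frac12+o(1)\Big)\frac{\ln k}{\ln\ln k}\quad(k\to\infty),\qquad\qquad\frac{(k+1)^2}{4k}\le\Gamma(k)\le k\quad(k\ge1).$$

We are not aware of earlier work on these quantities, but results on linear objectives provide a benchmark. Maximizing a linear function under matroid constraints of frequency $k$ has an integrality gap of order $k$; see [6]. For (5), it is better to fix $x$ and minimize the weight of the missing edges that are *not* added, which is a covering problem. Wolsey's greedy analysis [19] then bounds the gap by $1+\ln k$ for matroid constraints. For knapsack constraints, Kolliopoulos and Young [11] give $O(\ln k)$, and Chekuri and Quanrud [5] give $\ln k+\ln\ln k+O(1)$. No rounding that keeps $x$ fixed can improve this order of growth (Example 2).

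We round by sampling vertices instead. From the sample we extract a set in which every vertex has small weighted degree, and then delete a few more vertices to repair the violated constraints. The main difficulty is that one matroid can have exponentially many circuits. We handle them by adapting the random contraction argument used by Karger [9] and Quanrud [14] to count quotients of matroids and submodular functions.

Section 2 develops the basic tool, proves Theorem 1, and gives two examples. Section 3 determines the growth of the gap and describes the rounding procedure. Section 4 derives bounds of Turán and Wilf type, and Section 5 lists open questions.

## 2 The cubic formulation for a system of constraints

Given $y\in[0,1]^{\bar E}$, put $w_{ij}=1-y_{ij}$ if $\{i,j\}\in\bar E$ and $w_{ij}=0$ otherwise, and let $W=[w_{ij}]$. Expanding $(\sum_ix_i)^2=1$ gives

$$1-f_G(x,y)=x^T(I+W)x\qquad(x\in\Delta^n).\tag{6}$$

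We write $w(A)=\sum_{e\in A}w_e$ for $A\subseteq\bar E$, and similarly for other edge weights. For $S\subseteq V$, let $w[S]=w(\bar E(S))$ and let $\chi_S$ be the indicator vector of $S$. The all-ones vector is denoted by $\mathbf 1$.

For $\delta>0$, a set $A\subseteq\bar E$ is *$\delta$-light* if, at every vertex, the incident edges of $A$ have total weight less than $\delta$. A vertex set $S$ is $\delta$-light if $\bar E(S)$ is.

The first lemma is Favaron's argument [8], applied to weighted edges.

**Lemma 1** *Let $R\subseteq V$, and let $S$ be a smallest maximizer of $\delta|S|-w[S]$ among the subsets of $R$. Then $S$ is $\delta$-light, and $\sum_{j\in S}w_{ij}\ge\delta$ for every $i\in R\setminus S$.*

*Proof* Removing a vertex from $S$ strictly decreases the function, and adding a vertex of $R\setminus S$ does not increase it. □

For $W=A_{\bar G}$, integer $\delta$, and $x=\mathbf 1$, the next lemma is Kogan's bound [10], which sharpened a bound of Caro and Hansberg [3]. We need a weighted form.

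**Lemma 2** *For every $x\ge0$ and $\delta>0$, there is a $\delta$-light set $S\subseteq\operatorname{supp}(x)$ with*
$$|S|\cdot x^T(I+W/\delta)x\ge(\mathbf 1^Tx)^2.$$

*Proof* Let $Z=I+W/\delta$. We use induction on $|\operatorname{supp}(x)|$, the case $x=0$ being trivial. Apply Lemma 1 to $R=\operatorname{supp}(x)$ to obtain a nonempty $\delta$-light set $S_0$ with $(Z\chi_{S_0})_i\ge1$ for all $i\in R$.

Write $x=x'+\tau\chi_{S_0}$, where $\tau=\min_{i\in S_0}x_i$. Then $x'\ge0$ has smaller support, and

$$x^TZx\ge x'^TZx'+2\tau\,\mathbf 1^Tx'+\tau^2|S_0|.$$

Let $S'$ be the set given by induction for $x'$, and let $S$ be the larger of $S_0$ and $S'$. Then

$$|S|\cdot x^TZx\ge(\mathbf 1^Tx')^2+2\tau|S_0|\,\mathbf 1^Tx'+\tau^2|S_0|^2=(\mathbf 1^Tx)^2.\qquad\square$$

### 2.1 The two original models imposed together

The following theorem contains Theorems 1 and 2 of [15], which are the cases where one of the two kinds of constraints is redundant.

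**Theorem 1 (Exactness for degree and total budgets)** *Let $q$ and $b_i$, $i\in V$, be nonnegative integers. Suppose that $\mathcal C$ consists of the cardinality constraints allowing at most $b_i$ missing edges at each vertex $i$ and at most $q$ missing edges in total. Then $\omega^*_{\mathcal C}(G)=\omega_{\mathcal C}(G)$.*

*Proof* Let $(x,y)$ be optimal in (5). Put $\sigma=\omega^*_{\mathcal C}(G)$, $R=\operatorname{supp}(x)$, and $u=\sigma x$. By (6) and the first-order conditions in $x$,

$$u_j+\sum_{i\in R}w_{ij}u_i=1\qquad(j\in R).\tag{7}$$

In particular, $u\le\mathbf 1$.

Take $S$ from Lemma 1 with $\delta=1$. Write $O=R\setminus S$ and $d_i=\sum_{j\in S}w_{ij}$, so that $d_i<1$ on $S$ and $d_i\ge1$ on $O$. Since $w_e+y_e=1$ for $e\in\bar E$, a vertex $j\in S$ has at most $d_j+b_j<b_j+1$ non-neighbors in $S$. Thus $S$ and its subsets satisfy the degree constraints. Summing (7) over $j\in S$ gives

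$$|S|-\sigma=\sum_{j\in S}u_jd_j+\sum_{i\in O}u_i(d_i-1)\ge0.\tag{8}$$

To bound the number of missing edges in $S$, we estimate $\Sigma=\sum_{i\in O}\sum_{j\in S}u_iw_{ij}d_j$ in two ways. First, by (7) and $d_j\le1$,

$$\Sigma=\sum_{j\in S}d_j\Big(1-u_j-\sum_{l\in S}w_{jl}u_l\Big)\ge2w[S]-2\sum_{j\in S}u_jd_j.\tag{9}$$

Second, exchanging $j\in S$ for $i\in O$ cannot increase $|S|-w[S]$, so $d_j\le d_i-w_{ij}$. Together with $d_j\le1$, this gives

$$d_j\le\min\{1,d_i-1\}+(1-w_{ij}).$$

Since $d\min\{1,d-1\}\le2(d-1)$ for $d\ge1$, each $i\in O$ satisfies

$$\sum_{j\in S}w_{ij}d_j\le2(d_i-1)+\sum_{j\in S}w_{ij}(1-w_{ij}).$$

The product $w_{ij}(1-w_{ij})$ vanishes on $E$ and is at most $y_{ij}$ on $\bar E$. Using $u\le\mathbf 1$, we obtain

$$\Sigma\le2\sum_{i\in O}u_i(d_i-1)+y(\bar E\setminus\bar E(S)).\tag{10}$$

By (8)–(10), $w[S]\le|S|-\sigma+\frac12y(\bar E\setminus\bar E(S))$. Hence

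$$|\bar E(S)|=w[S]+y(\bar E(S))\le|S|-\sigma+q.$$

While more than $q$ missing edges remain in $S$, delete an end of one of them. This removes at most $|S|-\sigma$ vertices and leaves a cluster of size at least $\sigma$. □

### 2.2 Examples with a gap

*Example 1* Let $G$ have no edges, and let $2\le r\le n$. For every set $R$ of $r$ vertices, impose the cardinality constraint that at most $\binom r2-1$ pairs inside $R$ are used. Then $\omega_{\mathcal C}(G)=r-1$. The constant weight $w_e=1/\binom r2$ is feasible, and for uniform $x$ it gives $x^T(I+W)x\le1/n+1/\binom r2$. Therefore

$$\frac{\omega^*_{\mathcal C}(G)}{\omega_{\mathcal C}(G)}\ge\Big(\frac{r-1}n+\frac2r\Big)^{-1}.\tag{11}$$

For $n=5$ and $r=3$, the frequency is 3 and the same point has $x^T(I+W)x=7/15$. In that case $\omega^*_{\mathcal C}(G)\ge15/7>2$.

As $n\to\infty$, this example is the worst one among systems whose violations are confined to $r$ vertices.

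**Proposition 1** *Let $r\ge2$. If every minimal disallowed set of every constraint spans at most $r$ vertices, then the gap is at most $r/2$. This bound is best possible for every $r$.*

*Proof* Let $(x,y)$ be optimal in (5). Each of the three relaxations implies $w(A)\ge1$ for every disallowed set $A$. By Lemma 2 and (6), there is a $(2/r)$-light set $S$ with $|S|\ge(2/r)\,\omega^*_{\mathcal C}(G)$. A subset of $\bar E(S)$ spanning at most $r$ vertices has weight less than 1, so $S$ is a cluster. Sharpness follows from (11). □

The second example embeds a standard set cover instance [17, Chapter 13]. It shows why $x$ must be allowed to change during rounding.

*Example 2* Let $G$ have no edges, and let $n$ be divisible by $2^d-1$. Split $\bar E$ into groups of size $2^d-1$, and label the edges of each group by the nonzero vectors of $\mathbb F_2^d$. For each group and each nonzero $v\in\mathbb F_2^d$, forbid the simultaneous use of all edges of the group whose label $z$ satisfies $v^Tz=1$.

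The frequency is $k=2^{d-1}$, and $w_e=1/k$ is feasible. For a feasible binary $y$, the labels of the unused edges in each group must span $\mathbb F_2^d$, so each group has at least $d$ unused edges. With $x$ uniform and $n\to\infty$, the value of $1/(1-f_G)$ tends to $k$ at the fractional point, whereas it is at most $2k/d$ for every feasible binary $y$.

## 3 The gap as a function of the frequency

### 3.1 Matroid and knapsack constraints

We begin with three lemmas. A *$p$-random subset* of $U\subseteq V$ contains each vertex of $U$ independently with probability $p$. We use the Chernoff bound in the following form: if $\xi$ is a sum of independent random variables with values in $[0,1]$, then $\Pr(\xi\ge h)\le(3\,\mathbb E\xi/h)^h$ for every $h>0$.

**Lemma 3** *Let $T$ be a $p$-random subset of $U\subseteq V$. Let $B\subseteq\bar E$, let $0\le w'_e\le w_e$ for $e\in B$, and let $a>0$. The probability that some $\delta$-light set $A\subseteq B\cap\bar E(T)$ has $w'(A)\ge a$ is at most*
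$$\big(3p\,w'(B)/a\big)^{2a/\delta}.$$

*Proof* Let $d_B(v)$ be the total $w'$-weight of the edges of $B$ at $v$, and put

$$\xi=\sum_{v\in T}\min\{1,d_B(v)/\delta\}.$$

Then $\mathbb E\xi\le2p\,w'(B)/\delta$. If $A$ exists, its $w'$-degree at $v$ is at most $\min\{\delta,d_B(v)\}$, and it is zero for $v\notin T$. Hence $\xi\ge2a/\delta$, and the Chernoff bound applies. □

For a constraint $(F,\mathcal I)$ and $A\subseteq F$, let $\nu(A)$ be the least number of edges whose removal makes $A$ allowed. For a matroid, $\nu(A)=|A|-\operatorname{rk}(A)$, and (3) becomes

$$\nu(A)\le w(A)\qquad(A\subseteq F).\tag{12}$$

A set is *cyclic* if it is a possibly empty union of circuits. Let $\operatorname{core}(A)$ be the union of the circuits contained in $A$. It is obtained by deleting the coloops of $A$, so $\nu(\operatorname{core}(A))=\nu(A)$.

The next lemma runs the random contraction process of [9, 14] in the dual matroid and stops it when the remaining weight is small.

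**Lemma 4** *Consider a matroid on $F$ satisfying (12), and let $D=\nu(F)$, $b>0$, and $0<\varepsilon<1$. There is a random set $B\subseteq F$, always satisfying $w(B)\le b/\varepsilon$, such that every cyclic set $A$ with $w(A)\le b$ has*
$$\Pr(A\subseteq B)\ge\big(3\max\{1,D/b\}\big)^{-b/(1-\varepsilon)}.$$

*Proof* Put $L=b/\varepsilon$ and start with $B=\operatorname{core}(F)$. While $w(B)>L$, choose $e\in B$ with probability $w_e/w(B)$ and replace $B$ by $\operatorname{core}(B\setminus\{e\})$. The chosen edge lies in a circuit of $B$, so each step lowers $\nu(B)$ by exactly one. Since $\nu(B)=0$ implies $B=\emptyset$, there are at most $D$ steps.

Initially $A\subseteq B$. Because $A$ is cyclic, this inclusion persists until an edge of $A$ is chosen. If a step is taken when $\nu(B)=j$, then $w(B)\ge\max\{j,L\}$ by (12). That step chooses an edge of $A$ with conditional probability at most $q_j=b/\max\{j,L\}\le\varepsilon$. Consequently,

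$$\Pr(A\subseteq B)\ge\prod_{j=1}^D(1-q_j)\ge\exp\Big(-\frac b{1-\varepsilon}\sum_{j=1}^D\frac1{\max\{j,L\}}\Big).$$

Finally,

$$\sum_{j=1}^D\frac1{\max\{j,L\}}\le\int_0^D\frac{dt}{\max\{t,L\}}\le1+\ln\max\{1,D/L\}\le\ln\big(3\max\{1,D/b\}\big).\qquad\square$$

We now show that *all* light subsets of a random sample come close to satisfying a given constraint. The estimate does not depend on the number or the sizes of the minimal disallowed sets.

**Lemma 5** *Let $0<\delta\le\varepsilon\le\frac14$ and $0<p\le\varepsilon/4$, and put*
$$\rho=(4p/\varepsilon)^{2(1-2\varepsilon)/\delta}.$$
*Suppose that $y$ satisfies the relaxation of a matroid or knapsack constraint $(F,\mathcal I)$. Let $T$ be a $p$-random subset of $U\subseteq V$, and let $X$ be the maximum of $\nu(A)$ over all $\delta$-light sets $A\subseteq F\cap\bar E(T)$. Then*
$$\mathbb EX\le\frac{18\rho}\varepsilon\,w(F\cap\bar E(U)).$$

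*Proof* Restricting a constraint to a smaller scope preserves (3) and (4), so we may assume that $F\subseteq\bar E(U)$. Note that $\rho\le1$.

*Matroid constraints.* Put $D=\nu(F)$ and $\theta=9\rho$. By (12), it suffices to prove $\mathbb EX\le2\theta D/\varepsilon$. Since $X\le D$, we may assume that $D\ge1$ and $\theta<1$.

Let $Y$ be the largest weight of a cyclic $\delta$-light subset of $F\cap\bar E(T)$. Passing to cores and using (12) shows that $X\le Y$. By (12) again, either $Y=0$ or $Y\ge1$.

Fix $a\ge a_0:=\max\{1,\theta D\}$, and let $\mathcal E_a$ be the event that $a\le Y\le(1+\varepsilon)a$. Put $\kappa=(1+\varepsilon)/(1-\varepsilon)$, so that $1\le\kappa\le1/(1-2\varepsilon)$. Draw the set $B$ of Lemma 4 with $b=(1+\varepsilon)a$, independently of $T$. Let $\pi$ be the probability that $B\cap\bar E(T)$ contains a $\delta$-light set of weight at least $a$.

Conditioning on $B$ and using Lemma 3 gives

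$$\pi\le\Big(\frac{3p(1+\varepsilon)}\varepsilon\Big)^{2a/\delta}\le\Big(\frac{4p}\varepsilon\Big)^{2a/\delta}=\rho^{a/(1-2\varepsilon)}\le\rho^{\kappa a}.$$

Conditioning on $T$, and applying Lemma 4 to a set that attains $Y$, gives

$$\pi\ge\Pr(\mathcal E_a)\big(3\max\{1,D/a\}\big)^{-\kappa a}.$$

Since $\theta<1$, $D\ge1$, and $a\ge a_0$, we have $\theta\max\{1,D/a\}\le\min\{1,\theta D\}$. Comparing the two estimates of $\pi$, and using $\kappa a\ge a\ge1$, we obtain

$$\Pr(\mathcal E_a)\le\Big(\frac\theta3\max\{1,D/a\}\Big)^{\kappa a}\le3^{-a}\,\theta D.\tag{13}$$

Let $a_i=(1+\varepsilon)^ia_0$ for $i\ge-1$. If $Y<a_0$, then $Y\le\theta D$, because $Y\notin(0,1)$. Otherwise $\mathcal E_{a_i}$ occurs for some $i\ge0$. As $(1+\varepsilon)a_i=\frac{(1+\varepsilon)^2}\varepsilon(a_i-a_{i-1})$, inequality (13) yields

$$\mathbb EY\le\theta D\Big(1+\sum_{i\ge0}(1+\varepsilon)a_i3^{-a_i}\Big)\le\theta D\Big(1+\frac{(1+\varepsilon)^2}\varepsilon\int_0^\infty3^{-t}\,dt\Big)\le\frac{2\theta D}\varepsilon.$$

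*Knapsack constraints.* Every $\delta$-light subset of $F$ lies in $B=\{e\in F\mid w_e<\delta\}$. If $B$ is allowed, then $X=0$. Otherwise, put $g_e=\min\{1,c_e/\eta_B\}$ and $w'_e=g_ew_e$ for $e\in B$. By (4), $w(B)\ge w'(B)\ge1$.

Since $0\le w_e\le1$, the $\lceil w(B)\rceil$ largest values of $g_e$ on $B$ sum to at least $w'(B)\ge1$. The corresponding edges have total cost at least $\eta_B$, so their removal makes $B$ allowed. Hence $X\le\lceil w(B)\rceil\le2w(B)$ for every outcome.

If $X>0$, some $\delta$-light set $A\subseteq B\cap\bar E(T)$ has $c(A)>\beta$. Then $c(B\setminus A)<\eta_B$, and so $w'(B\setminus A)\le\delta\le\varepsilon\,w'(B)$. Thus $w'(A)\ge a$, where $a:=(1-\varepsilon)w'(B)\ge1-\varepsilon$. By Lemma 3,

$$\Pr(X>0)\le\Big(\frac{3p}{1-\varepsilon}\Big)^{2a/\delta}\le(4p)^{2(1-\varepsilon)/\delta}\le\rho.$$

Therefore $\mathbb EX\le2\rho\,w(F)$. □

**Theorem 2 (The gap for matroid and knapsack constraints)** *For all sufficiently large $k$,*

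$$\frac{\ln k}{2\ln\ln k+4}\le\gamma(k)\le\Big(1+O\Big(\frac{\ln\ln\ln k}{\ln\ln k}\Big)\Big)\frac{\ln k}{2\ln\ln k}.$$

*The lower bound already holds for systems consisting of at most $k$ cardinality constraints.*

*Proof* Write $\ell=\ln\ln k$.

For the lower bound, take $r=\lfloor\ln k/(\ell+1)\rfloor$ and $n=\lfloor r\ln k\rfloor$ in Example 1. There are at most $k$ constraints, since

$$\ln\binom nr\le r\Big(1+\ln\frac nr\Big)\le r(1+\ell)\le\ln k.$$

Moreover, $(r-1)/n+2/r\le(2\ell+3+o(1))/\ln k$. The bound follows from (11).

For the upper bound, let $\mathcal C$ consist of matroid and knapsack constraints and have frequency at most $k$. Let $(x,y)$ be any feasible point of (5), and put $\sigma=1/(1-f_G(x,y))$. Take $p,\delta,\varepsilon,\rho$ as in Lemma 5, with values to be fixed below. We construct a random cluster in four steps.

1. By Lemma 2 and (6), choose a $1$-light set $U$ with $|U|\ge\sigma$. Then $w[U]\le|U|/2$.
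2. Let $T$ be a $p$-random subset of $U$.
3. Apply Lemma 2 to $\chi_T$ to obtain a $\delta$-light set $S\subseteq T$ with $|S|\,Q\ge|T|^2$, where $Q=|T|+2w[T]/\delta$.
4. For each constraint, choose $\nu(F\cap\bar E(S))$ edges whose removal makes $F\cap\bar E(S)$ allowed. Delete from $S$ one end of each chosen edge. The remaining set $C$ is a cluster.

We have $\mathbb E|T|=p|U|$ and $\mathbb EQ\le p|U|+p^2|U|/\delta$. The Cauchy-Schwarz inequality gives $(\mathbb E|T|)^2\le\mathbb E|S|\cdot\mathbb EQ$, so

$$\mathbb E|S|\ge\frac{|U|}{1/p+1/\delta}.$$

By Lemma 5 and the bound on the frequency, the expected number of vertices deleted in step 4 is at most $(18\rho/\varepsilon)\,k\,w[U]\le9k\rho|U|/\varepsilon$. Hence

$$\mathbb E|C|\ge\Big(\frac1{1/p+1/\delta}-\frac{9k\rho}\varepsilon\Big)|U|.\tag{14}$$

Now set $\varepsilon=1/\lceil\ell\rceil$, let $1/p$ be the least power of two exceeding $\ln k/\ell^2$, and set

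$$\frac1\delta=\left\lceil\frac{\ln k+2\ell}{2(1-2\varepsilon)\ln(\varepsilon/(4p))}\right\rceil.$$

Here $\ln(\varepsilon/(4p))=\ell-O(\ln\ell)$. For large $k$, the hypotheses of Lemma 5 hold, $\rho\le1/(k\ln^2k)$, and

$$\frac1p+\frac1\delta=\Big(1+O\Big(\frac{\ln\ell}\ell\Big)\Big)\frac{\ln k}{2\ell}.$$

The subtracted term in (14) is $O(\ell/\ln^2k)$. Therefore

$$\omega_{\mathcal C}(G)\ge\mathbb E|C|\ge\Big(1-O\Big(\frac{\ln\ell}\ell\Big)\Big)\frac{2\ell}{\ln k}\,\sigma,$$

with an absolute implied constant. Choosing $(x,y)$ optimal completes the proof. □

### 3.2 General constraints

Without the matroid or knapsack structure, knowing the convex hull of each constraint gives a much weaker guarantee.

**Theorem 3 (The gap for general constraints)** *For every $k\ge1$,*
$$\frac{(k+1)^2}{4k}\le\Gamma(k)\le k.$$

*Proof* For the upper bound, let $(x,y)$ be optimal in (5). For each constraint, draw a random allowed set that contains each edge $e$ of its scope with probability $y_e$. Let $H$ be the graph on $V$ formed by the missing edges that some constraint has in its scope but omits from its random set. Then $\Pr(e\in H)\le kw_e$, so some outcome satisfies

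$$x^T(I+A_H)x\le k\,x^T(I+W)x=k/\omega^*_{\mathcal C}(G).$$

By (1), applied to the complement of $H$, the graph $H$ has an independent set of size at least $\omega^*_{\mathcal C}(G)/k$. Every independent set of $H$ is a cluster.

For the lower bound, take positive integers $n_1,\dots,n_t$, with indices read modulo $t$, and let $N$ be a common multiple of them. Let $\Pi_j$ be a graph on $\{1,\dots,N\}$ consisting of $n_j$ disjoint complete graphs of order $N/n_j$. Let $G$ be the complete multipartite graph with parts $V_z=\{z\}\times\{1,\dots,N\}$, $z\in\mathbb Z_t^k$.

For $a\in\{1,\dots,k\}$ and $\theta\in\mathbb Z_t$, form $H_{a,\theta}\subseteq\bar E$ by placing a copy of $\Pi_{z_a+\theta}$ on each part $V_z$. Constraint $a$ has scope $\bar E$, and it allows a set precisely when that set is disjoint from $H_{a,\theta}$ for some $\theta$.

Let $J,J_1,\dots,J_k$ be independent uniformly chosen entries of the list $n_1,\dots,n_t$. If $S$ is a cluster, there are $\theta_1,\dots,\theta_k$ such that $\bar E(S)$ avoids every $H_{a,\theta_a}$. Then $|S\cap V_z|\le\min_an_{z_a+\theta_a}$ for all $z$. Summing over $z$ gives

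$$\omega_{\mathcal C}(G)\le t^k\,\mathbb E\min_aJ_a.$$

Next, let $y$ be the average over $\theta$ of the indicator vectors of $\bar E\setminus H_{a,\theta}$. This vector does not depend on $a$, so it belongs to $P_{\mathcal C}$. Every row of $I+W$ sums to $N\,\mathbb E[1/J]$, and thus the uniform vector $x$ has $x^T(I+W)x=t^{-k}\,\mathbb E[1/J]$. Hence

$$\Gamma(k)\ge\frac1{\mathbb E[1/J]\cdot\mathbb E\min_aJ_a}.\tag{15}$$

The right side is continuous in $(n_1,\dots,n_t)$ and invariant under scaling, so (15) also holds for lists of positive real numbers. Choose $n_j=(t/j)^h$ with $h=(k-1)/2$. As $t\to\infty$,

$$\mathbb E[1/J]\to\int_0^1v^h\,dv=\frac2{k+1}.$$

We may write $J_a=(t/\lceil t\xi_a\rceil)^h\le\xi_a^{-h}$, where the $\xi_a$ are independent and uniform on $(0,1)$. Therefore

$$\mathbb E\min_aJ_a\le\int_0^1kv^{k-1-h}\,dv=\frac{2k}{k+1}.$$

Substituting in (15) proves the lower bound. □

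### 3.3 Computing clusters from feasible solutions

The construction in Theorem 2 starts from any feasible point, so it applies to the output of a local solver. Only the maximization in Lemma 1 needs to be replaced to make it efficient.

**Proposition 2** *Consider a system of frequency $k$ consisting of matroid constraints with independence oracles and knapsack constraints with rational data. Given a rational feasible point $(x,y)$ of (5), a randomized polynomial-time algorithm finds a cluster of expected size at least*
$$(2-o(1))\,\frac{\ln\ln k}{\ln k}\cdot\frac1{1-f_G(x,y)}\qquad(k\to\infty).$$

*Proof* Use the parameters from the proof of Theorem 2, and note that $1/\varepsilon$ is an integer. In each application of Lemma 2, round the off-diagonal entries of $Z$ up to multiples of $\varepsilon/n$, obtaining $\hat Z$. For $v\ge0$,

$$v^T\hat Zv\le v^TZv+(\varepsilon/n)(\mathbf 1^Tv)^2\le(1+\varepsilon)\,v^TZv.$$

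A set that is light for the rounded weights is also light for the original ones.

The induction in Lemma 2 has at most $n$ rounds and uses only the two conclusions of Lemma 1. These can be achieved by local search. Starting with $S=\emptyset$, add a vertex $i\in R\setminus S$ whenever $\sum_{j\in S}\hat Z_{ij}<1$, and remove a vertex $i\in S$ whenever $\sum_{j\in S\setminus\{i\}}\hat Z_{ij}\ge1$. The potential $|S|-\sum_{\{i,j\}\subseteq S}\hat Z_{ij}$, with the sum over pairs of distinct vertices, starts at 0, never decreases, and is at most $n$. Each addition raises it by at least $\varepsilon/n$. So there are at most $n^2/\varepsilon$ additions, and no more removals than additions.

Steps 1 and 3 therefore run in polynomial time, each with an extra loss of a factor $1+\varepsilon$. Lemma 5 still bounds the loss in step 4, because it covers every $\delta$-light subset of $T$. That step only requires finding a basis for each matroid and discarding the costliest edges for each knapsack. □

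## 4 Extending the bounds of Turán and Wilf

Evaluating (5) at explicit points gives purely combinatorial bounds. Call a constraint *$t$-splittable* if its scope can be partitioned into $t$ possibly empty classes so that removing any one class leaves an allowed set. For a matroid, this means that the dual has $t$ disjoint bases.

If every constraint is $t$-splittable, then $y=(1-1/t)\mathbf 1$ is feasible, since on each scope it is an average of allowed indicator vectors. For this point, $W=A_{\bar G}/t$.

**Theorem 4 (Turán's bound for a system of constraints)** *Let $\mathcal C$ be a system of $t$-splittable matroid and knapsack constraints with frequency at most $k$, and let $\bar d$ be the average degree of $\bar G$. Then*

$$\omega_{\mathcal C}(G)\ge(2-o(1))\,\frac{\ln\ln k}{\ln k}\cdot\frac{tn}{t+\bar d}$$

*as $k\to\infty$, uniformly in $G$, $\mathcal C$, and $t$. The constant 2 cannot be increased.*

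*Proof* For uniform $x$, we have $x^T(I+W)x=(t+\bar d)/(tn)$, and Theorem 2 applies. The constraints of Example 1 are $\binom r2$-splittable, and (11) was obtained at this same point. Thus the lower bound in Theorem 2 proves sharpness. □

Wilf's choice of $x$ [18] gives a spectral version. Let $\lambda_G$ be the largest eigenvalue of $A_G$, let $u_P\ge0$ be a corresponding unit eigenvector, and let $s_P=\mathbf 1^Tu_P$.

**Theorem 5 (Wilf's bound for a system of constraints)** *Under the assumptions of Theorem 4, as $k\to\infty$,*

$$\omega_{\mathcal C}(G)\ge(2-o(1))\,\frac{\ln\ln k}{\ln k}\cdot\frac{t\,s_P^2}{s_P^2-\lambda_G+t-1}.$$

*Proof* Take $x=u_P/s_P$, use $u_P^TA_{\bar G}u_P=s_P^2-1-\lambda_G$, and apply Theorem 2. □

## 5 Conclusion

The cubic formulation remains exact when the $s$-plex and defective clique conditions are combined. For matroid constraints and knapsack constraints with their cover inequalities, its worst-case gap at frequency $k$ is asymptotic to $\ln k/(2\ln\ln k)$. For general constraints, it is linear in $k$.

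Theorem 2 is an asymptotic statement, and our choice of parameters is useful only for very large $k$. It would be interesting to determine $\gamma(3)$, which is at least $15/14$ by Example 1, and to describe the systems of frequency 3 that have gap 1. Theorem 3 leaves a factor of less than 4 between the bounds on $\Gamma(k)$. We also do not know whether the procedure of Section 3.3 can be derandomized when the matroids are given by oracles.
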